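# Scaling Test-Time Compute Without Verification Can Lose a Constant Fraction of the Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Setlur, Rajaraman, Levine and Kumar showed that verifier-based (VB) finetuning can outperform every verifier-free (VF) method by $\tilde\Omega(H/\sqrt n)$, where $H$ is the token budget and $n$ is the amount of data. For $n=\Theta(H)$ this gap is $\tilde\Omega(\sqrt H)$. We improve it to $\Omega(H)$, the largest order possible. The result needs only two candidate rewards and no anti-concentration, and it holds when the demonstrations come from the exactly optimal policy in a $\chi^2$ ball around the base model. If the expert may fall one token short of that optimum, then $H$ reward labels beat unlimited access to the expert by $\Omega(H)$. We also give a VF algorithm that matches our lower bounds. For heterogeneous base models, this determines the worst-case gap up to constant factors and one token, as a function of the number of demonstrations, the expert's quality, the size of the reward class, and how far RL may move from the base model.

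## 1 Introduction

A language model can be taught to use a long token budget in two ways. A verifier-free method learns from an expert's traces. A verifier-based method learns from reward labels on the base model's own traces. Setlur et al. [1, Theorems 5.1 and 5.8] separated the two by $\tilde\Omega(H/\sqrt n)$ for base models that are heterogeneous and anti-concentrated. Returns range up to $H$, so this bound guarantees only a vanishing fraction of the available return.

***What is missing from the known separation?*** The first missing piece is its true order. The second concerns the expert. The expert of interest in [1] is the best policy in a $\chi^2$ ball around the base model, but the alternative experts in its lower bound need not be optimal in that ball. The distinction matters, because an optimal expert reveals the reward through its likelihood ratio to the base model. We address both points.

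> **Main theoretical result.** Suppose the expert is within $\eta$ of the best policy in a $\chi^2$ ball of constant radius, and there are $2^d$ candidate rewards. Give the VF method $m$ demonstrations. Give the VB method $n\ge dK$ labels and a $\chi^2$ ball of radius $K$, where $K$ exceeds a constant. Up to one token, the worst-case gap is
> $$\Theta\Big(H\cdot\min\Big\{1,\ \sqrt{K\Big(\frac dm+\frac\eta H\Big)}\Big\}\Big).$$

Bounded $K$ and $d$, with $\eta=0$ and $m=n$, give the rate $H/\sqrt n$. The choice $d=1$ and $K=m=n$ gives $\Theta(H)$.

***How the proofs work.*** For the lower bound, we hide the best traces in one of two rare sets. One reward label in either set tells the learner which is better. An expert confined to the ball visits the better set only slightly more often. For the upper bound, we estimate the expert's likelihood ratio and then extrapolate it away from the base model.

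***Implications.***

1. Verification can be worth a constant fraction of the token budget, even against optimal experts and equal data.
2. Matching an optimal expert is easy: a VF method does so at rate $1/m$. The larger gap arises when trying to improve on the expert.

## 2 Related Work

The closest work is [1], whose model and VB algorithm we use. Its lower bound extends the variance-dependent analysis of behavior cloning by Foster et al. [2]. For a family of $N$ experts it has order $H\sqrt{\log N/n}$, so it is linear in $H$ only if $N$ is exponential in $n$. We need $N=2$. Wachi et al. [3] build on the VB guarantee of [1] to study how the token budget affects RL.

Joshi et al. [4], using a method related to that of Syed and Schapire [5], learn from demonstrations given a finite class $\mathcal R$ of $[0,1]$-valued rewards. They match a demonstrator that is $\delta$-suboptimal *among all policies* up to error $O(\sqrt{\delta\log|\mathcal R|/m}+\log|\mathcal R|/m)$. Chakraborty and Ma [6] show that the slow term is unavoidable in general, and that it disappears if several responses are allowed. We obtain the fast rate with one response when the expert is optimal only within a known $\chi^2$ ball. We also compete with policies better than the expert. Multiplicative weights over rewards come from [4, 5], and the linear form of our update comes from [7].

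Huang et al. [8] study alignment with a given imperfect reward model. They show that the optimal regret is the square root of coverage times squared reward error, and attain it with a thresholded linear reweighting of the base policy. Our extrapolation step and our use of rare sets adapt those ideas to a learner that has no reward model.

Reading a likelihood ratio as a reward underlies DPO [9], and Yang et al. [10] extrapolate that reward to surpass a teacher. Curvature has been used to recover rewards from regularized experts [11]. Fast rates are also known in inverse RL [12] and regularized adversarial imitation [13].

## 3 Notation and Preliminaries

**Preliminaries.** Prompts $x$ are drawn from a distribution $\rho$ on a finite set. A trace $\tau=(x,a_1,\dots,a_H)$ has $H$ tokens from a finite vocabulary. A policy is a conditional distribution of $\tau$ given $x$, and $\pi_b$ is the base policy.

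A *bi-level reward* [1] pays one unit per token from the moment the problem is solved. Equivalently, its total is $r(\tau)=H+1-T(\tau)$, where $T\in\{1,\dots,H+1\}$ and each event $\{T\le h\}$ depends only on $(x,a_1,\dots,a_h)$. We write $J_r(\pi)=\mathbb E_{\rho,\pi}[r(\tau)]$.

**Notation.** Let $\langle f,f'\rangle=\mathbb E_{\rho,\pi_b}[ff']$, with norm $\|\cdot\|$. Expectations and variances conditional on $x$ are under $\pi_b$. We identify a policy supported within $\pi_b$ with its ratio $w=\pi/\pi_b$, an element of
$$\mathcal W=\{w\ge0:\ \mathbb E[w\mid x]=1\text{ for all }x\}.$$
Then $J_r(w)=\langle r,w\rangle$, and the $\chi^2$ divergence from $\pi_b$ is $\|w\|^2-1$. For $\kappa>0$, define
$$\Pi_\kappa=\{w\in\mathcal W:\|w\|^2\le1+\kappa\},\qquad V_\kappa(r)=\max_{w\in\Pi_\kappa}J_r(w).$$
The *heterogeneity* of the base policy is $\sigma^2(r)=\mathbb E_\rho\operatorname{Var}(r\mid x)$.

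## 4 How Should the Two Kinds of Supervision Be Compared?

A *family* is a set of pairs $(r,\pi_e)$, each consisting of a reward and an expert. Its rewards form a finite class $\mathcal R$. Both learners know $\rho$, $\pi_b$ and the family, but not which pair is true.

A **VF algorithm** receives $m$ independent traces from $(\rho,\pi_e)$. It may be randomized and may return any policy. A **VB algorithm** receives $n$ independent traces from $(\rho,\pi_b)$, together with their rewards.

**Definition 4.1 (Gap).** The gap of a VB algorithm on a family is
$$\inf_{\text{VF algorithms}}\ \sup_{(r,\pi_e)}\ \mathbb E\big[J_r(\hat\pi^{\rm vb})-J_r(\hat\pi^{\rm vf})\big].$$

The supremum also appears in [1, Theorem 5.4]. Without it, a VF algorithm could hard-code the optimal policy. All our separations use the pessimistic algorithm of [1], run with zero tolerance over $\Pi_K$.

> **Algorithm 1 (VB, from [1]).** Let $\hat{\mathcal R}$ be the set of rewards in $\mathcal R$ that agree with all labels. Return a maximizer of $\min_{r'\in\hat{\mathcal R}}J_{r'}(\pi)$ over $\pi\in\Pi_K$.

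If the expert is not tied to the reward, a linear gap is easy to obtain. The next observation uses a reflected reward, as in the appendix of [1], and applies to the rewards treated there.

**Proposition 4.2 (Unrestricted experts).** Let $r$ be bi-level with $T\le H/2$ on every trace, and let $\rho,\pi_b,\pi_e$ be arbitrary. Then $\tilde r=H+1-r$ is bi-level. On the family $\{(r,\pi_e),(\tilde r,\pi_e)\}$, Algorithm 1 has gap at least $\sigma^2(r)/H$ for all $m$ and all $n,K\ge1$.

Here the demonstrations carry no information about the reward. We exclude such families by requiring a good expert for *every* member.

**Definition 4.3 ($\eta$-expert).** Fix $\kappa>0$. A policy $\pi_e$ is an $\eta$-expert for $r$ if $\pi_e\in\Pi_\kappa$ and $J_r(\pi_e)\ge V_\kappa(r)-\eta$.

## 5 Theory: How Large Is the Advantage of Verification?

Our only condition on the base policy is that its opening tokens have some randomness.

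**Property 5.1 (Diffuse base policy).** The policy $\pi_b$ is $(\ell,\alpha)$-diffuse if, on every prompt, every prefix of $\ell$ tokens has probability at most $\alpha$.

> **Theorem 5.2 (Main result: linear separation).** For every $\kappa>0$ and $\gamma\in(0,1]$ there is $c>0$ such that the following holds for all $H,n\ge1/c$. Take any $\rho$, any bi-level reward $r$, and any $(\lfloor\gamma H/8\rfloor,\,c/n^2)$-diffuse base policy. Then there are bi-level rewards $r_0,r_1$ with
> $$\|r_z-r\|\le\gamma H,\qquad \sigma(r_z)\ge cH\qquad(z=0,1),$$
> for which Algorithm 1, with $n$ labels and $K=n$, has gap at least $cH$ in both of the following settings.
>
> **(a)** Each $r_z$ is paired with its optimal policy in $\Pi_\kappa$, and the VF algorithm receives $m=n$ demonstrations.
>
> **(b)** Both rewards are paired with one policy that is an $(H/n)$-expert for each, and the VF algorithm is given that policy in full.

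The condition asks for $2\log_2n+O(1)$ bits of min-entropy in the first $\gamma H/8$ tokens. The uniform policy on two or more tokens satisfies it for $n$ up to $2^{\Omega(H)}$. So $\tilde\Omega(\sqrt H)$ in the main theorem of [1] can be replaced by $\Omega(H)$, and no gap can exceed $H$. Part (b) also covers access to the expert's logits and interactive queries.

**Key insight.** The optimal expert reweights the base policy linearly in the reward, above a threshold.

**Lemma 5.3 (Shape of the optimal expert).** Let $r$ take values in $[0,H]$. There are a maximizer $\bar w$ of $J_r$ over $\Pi_\kappa$, a number $\beta\ge0$, a function $\lambda$ of the prompt, and a function $g\ge0$ of the trace such that, on the support of $(\rho,\pi_b)$,
$$r-\lambda=\beta\bar w-g,\qquad g\bar w=0,\qquad \beta(\|\bar w\|^2-1-\kappa)=0.\tag{1}$$
They satisfy $g\le H$, $\beta\bar w\le\beta+H$ and $\beta\le\sigma(r)/\sqrt\kappa$. Moreover, whenever $\bar w\in\Pi_\kappa$ satisfies (1), every $w\in\Pi_\kappa$ satisfies
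$$\langle r,\bar w-w\rangle\ \ge\ \langle g,w\rangle+\tfrac\beta2\|w-\bar w\|^2.\tag{2}$$

We call $\beta$ the *temperature*. A reward difference of $\Delta$ changes the expert's ratio by at most $\Delta/\beta$. On a set of base probability $1/K$, detecting that change takes at least about $K\beta^2/\Delta^2$ demonstrations, whereas about $K$ labels suffice. When $\beta=\Theta(H)$, a difference linear in $H$ therefore stays hidden from $K$ demonstrations.

### 5.1 Lower Bounds for Learning from Near-Optimal Experts

**Parameters.** Fix a bi-level reward $r$ and an $(\ell,\alpha)$-diffuse $\pi_b$. Choose positive integers $M,D,\Delta,d$ and positive numbers $q,K$ with
$$M+D+\Delta\le H+1-\ell,\qquad \frac4K\le q\le\frac1{4(1+\kappa)},\qquad \alpha\le\frac1K,\qquad \max_x\rho(x)\le\frac1d.\tag{3}$$
Set $p=2/K$ and $\beta_0=D\sqrt{q/(2\kappa)}$.

**The hard rewards.** Split the prompts into $d$ blocks of mass at most $2/d$, by adding each prompt to the currently lightest block. For $z\in\{0,1\}^d$, let $z(x)$ be the bit of the block containing $x$.

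For each prompt, lay out its length-$\ell$ prefixes of positive probability as consecutive subintervals of $[0,1)$, with lengths equal to their probabilities. Let $A_0$, $A_1$ and $S$ be the sets of traces whose prefix interval has its left endpoint in $[0,p)$, $[p,2p)$ and $[0,q)$, respectively. Define
$$r_z(\tau)=\begin{cases}M+D+\Delta,&\tau\in A_{z(x)},\\ M+D,&\tau\in S\setminus A_{z(x)},\\ \min\{r(\tau),M\},&\tau\notin S.\end{cases}\tag{4}$$
The set $S$ uses up the expert's divergence budget, which keeps the temperature at least $\beta_0$. If every trace is eventually correct under $r$, the same holds under $r_z$.

> **Theorem 5.4 (Lower bound for every diffuse base policy).** Under (3), each $r_z$ is bi-level and $\sigma^2(r_z)\ge qD^2/2$. If $n\ge dK$, then Algorithm 1 has gap at least $\Delta/4$ in each of the following cases.
>
> **(a)** Each $r_z$ is paired with its $0$-expert, $\Delta\le\frac{\beta_0}{24}\sqrt{dK/m}$, and $\alpha\le(\beta_0/(28mH))^2$.
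>
> **(b)** We have $d=1$ and $\Delta\le\sqrt{K\beta_0\eta/10}$, and both rewards are paired with the $0$-expert for $r_0$. This policy is an $\eta$-expert for $r_1$, and the VF algorithm may be given it in full.

### 5.2 A Verifier-Free Algorithm That Matches the Lower Bound

For each $r\in\mathcal R$, fix $(\bar w_r,\beta_r,\lambda_r,g_r)$ as in Lemma 5.3. Take any $b\ge\max_r\beta_r$, for example $b=\max_r\sigma(r)/\sqrt\kappa$, and put $B=b+H$. At each trace, define for $v\ge0$
$$\varphi_r(v)=\min\{g_r+\beta_r(v-\bar w_r),\,B\},\qquad \psi_r(v)=\int_{\bar w_r}^v\varphi_r(s)\,ds.$$
For $w\in\mathcal W$, let $\Psi_r(w)=\mathbb E_{\rho,\pi_b}[\psi_r(w)]$. This convex loss is the right side of (2) with its slope capped at $B$. The cap lets one algorithm handle rewards with very different temperatures, including zero.

> **Algorithm 2 (VF: aggregate, then extrapolate).** The inputs are demonstrations $\tau_1,\dots,\tau_m$ and a factor $t\ge1$.
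>
> 1. Set $\omega_1(r)=1$ for all $r\in\mathcal R$.
> 2. For $j=1,\dots,m$, choose $w_j\in\arg\min_{w\in\mathcal W}\sum_r\omega_j(r)\Psi_r(w)$ and set
> $$Y_j(r)=\langle\varphi_r(w_j),w_j\rangle-\varphi_r(w_j)(\tau_j),\qquad \omega_{j+1}(r)=\omega_j(r)\Big(1+\frac{Y_j(r)}{32B}\Big).$$
> 3. Let $\hat w=\frac1m\sum_jw_j$. Return the policy with ratio $t(\hat w-\nu(x))_+$, where $\nu(x)\ge0$ normalizes it.

The normalizer exists because $t\,\mathbb E[(\hat w-\nu)_+\mid x]$ decreases continuously from $t$ to $0$ as $\nu$ increases from $0$.

> **Theorem 5.5 (Upper bound for VF learning).** Let $\mathcal R$ be a finite class of at least two $[0,H]$-valued rewards. Let $r\in\mathcal R$, and let $\pi_e$ be any $\eta$-expert for $r$. Put
> $$\varepsilon=\tfrac52\eta+\frac{64B\ln|\mathcal R|}{m}.$$
> **(a)** With $t=2$, Algorithm 2 satisfies $V_\kappa(r)-\mathbb EJ_r(\hat\pi^{\rm vf})\le34\varepsilon$.
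>
> **(b)** For any $K>0$, with $t=\max\{1,\sqrt{b(1+K)/(18\varepsilon)}\}$, it satisfies
> $$V_K(r)-\mathbb EJ_r(\hat\pi^{\rm vf})\le\sqrt{18b(1+K)\varepsilon}+9\varepsilon.$$

For fixed $\kappa$, part (a) matches an optimal expert at rate $H\log|\mathcal R|/m$. The $1/\sqrt m$ lower bound of [1, Theorem 5.4] therefore cannot extend to families of optimal experts. Part (b) and Theorem 5.4 together determine the gap.

Let $G$ be the supremum of the gap over:

- all prompt sets, vocabularies, $\rho$ and $\pi_b$;
- all families of at most $2^d$ bi-level rewards, each with $\sigma(r)\le\sigma$, paired with $\eta$-experts;
- all VB algorithms with outputs in $\Pi_K$.

> **Theorem 5.6 (The worst-case gap).** Let $4\le\sigma\le H$ and $b=\sigma/\sqrt\kappa$, and suppose $H\le Lb$. Let $d,m\ge1$ be integers, $\eta\ge0$, $K\ge16(1+\kappa)$ and $n\ge dK$. There are constants $c_L,C_L>0$, depending only on $L$, such that
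> $$c_L\Gamma-1\le G\le C_L\Gamma,\qquad \Gamma=\min\Big\{H,\ \sigma\sqrt K,\ \sqrt{K\big(b\eta+b^2d/m\big)}\Big\}.$$

The condition $H\le Lb$ holds with constant $L$ throughout the regime $\sigma=\Omega(H)$, $\kappa=O(1)$ considered in [1]. Taking $\sigma=H$ and $\kappa=\Theta(1)$ gives the formula in the introduction.

> **Takeaways.** Take $\sigma=\Theta(H)$, $\kappa=\Theta(1)$ and a bounded number of rewards.
>
> - With optimal experts and equal data, the gap grows from $H/\sqrt n$ to $H$ as the RL radius $K$ grows from a constant to order $n$.
> - An expert error of one token leaves a gap of order $\min\{H,\sqrt{KH}\}$, however many demonstrations are collected.

**Remark 5.7 (Why anti-concentration had to be dropped).** The separation in [1] assumes anti-concentration at a horizon $h_0\ll H$. With the regularity condition used there, this implies that $\pi_b$ solves each prompt within $h_0$ tokens with probability at least $c_0$. Conditioning on that event gives $V_{1/c_0}(r)\ge H-h_0$. For optimal experts and fixed $\kappa$, Theorem 5.5(b) then bounds the advantage of any VB algorithm by
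$$h_0+O\big(H\sqrt{\ln|\mathcal R|/(c_0m)}\big).$$
With $c_0$ and $|\mathcal R|$ fixed and $m\to\infty$, that assumption rules out a linear gap.

## 6 Discussion, Limitations, and Future Work

Verification can improve return by a constant fraction of the token budget. Theorem 5.6 also says when this happens: $Kd/m$ or $K\eta/H$ must be bounded below. Otherwise, extrapolating the expert recovers all but a vanishing fraction of the budget.

**Limitations and future work.** The gap is a worst case over a family, and the family in Theorem 5.2 depends on $n$. Labels are noiseless, and $\rho$ and $\pi_b$ are known. Algorithm 2 enumerates the reward class, so its guarantee is purely statistical, and we report no experiments. We do not determine the gap when $n<dK$, when $K$ is close to $\kappa$, or when $\sigma\ll H\sqrt\kappa$, although Theorem 5.5 still bounds it in those cases. Experts constrained in KL divergence are a natural next case.

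# Appendix

## A Proofs from Sections 4 and 5

### A.1 Useful Lemmas

Write $h^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. We use the standard inequalities (see [14, Section 2.4])
$$\mathrm{TV}(P^m,Q^m)\le\sqrt{m\,h^2(P,Q)},\qquad \mathrm{TV}(P^m,Q^m)\le m\,\mathrm{TV}(P,Q).\tag{5}$$
Suppose $f\ge a+D$ on an event of probability $s$, and $f\le a$ off that event. Since $\operatorname{Var}f=\frac12\mathbb E(f-f')^2$ for an independent copy $f'$,
$$\operatorname{Var}f\ge s(1-s)D^2.\tag{6}$$

The next two proofs apply on any finite probability space on which the prompt is defined.

**Proof of Lemma 5.3.** Maximizing $\langle r,w\rangle$ over $\Pi_\kappa$ is a convex program with a compact feasible set, and $w\equiv1$ is strictly feasible. Its KKT conditions are (1). Here $\beta/2$, $\lambda$ and $g$ are the multipliers for the norm, normalization and nonnegativity constraints. In particular, $\beta\bar w=(r-\lambda)_+$ and $g=(\lambda-r)_+$.

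On each prompt, some trace has $\bar w>0$. This gives $\lambda\le H$, so $g\le H$. Some trace also has $\bar w\le1$. This gives $\lambda\ge-\beta$, so $\beta\bar w\le\beta+H$. Given $x$, the quantity $\beta\bar w$ is a 1-Lipschitz function of $r$. Hence
$$\beta^2\kappa=\mathbb E_\rho\operatorname{Var}(\beta\bar w\mid x)\le\sigma^2(r).$$

Finally, $\langle\lambda,\bar w-w\rangle=0$, so
$$\langle r,\bar w-w\rangle=\langle g,w\rangle+\tfrac\beta2\|\bar w-w\|^2+\tfrac\beta2\big(\|\bar w\|^2-\|w\|^2\big).$$
The last term is nonnegative by (1). ∎

By (2), the conditions (1) are sufficient for optimality, and the maximizer is unique when $\beta>0$.

**Lemma A.1 (Stability).** Suppose $r$ has temperature $\beta>0$ and maximizer $\bar w$. If $w'$ maximizes $J_{r'}$ over $\Pi_\kappa$, then
$$\|w'-\bar w\|\le\frac{2\|r-r'\|}\beta,\qquad V_\kappa(r)-J_r(w')\le\frac{2\|r-r'\|^2}\beta.$$

*Proof.* By (2) and the optimality of $w'$,
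$$\tfrac\beta2\|\bar w-w'\|^2\le\langle r,\bar w-w'\rangle\le\langle r-r',\bar w-w'\rangle\le\|r-r'\|\,\|\bar w-w'\|.$$
Both claims follow. ∎

### A.2 Proof of Proposition 4.2

The reward $\tilde r$ has solution time $H+1-T$. This is a function of $T$ and exceeds $T$, so $\tilde r$ is bi-level. Also $r>\tilde r$ everywhere, so one label identifies the reward.

The ratios $1\pm(r-\mathbb E[r\mid x])/H$ belong to $\Pi_1$. They improve on $\pi_b$ by $\sigma^2(r)/H$ under $r$ and $\tilde r$, respectively. The two VB values therefore sum to at least $H+1+2\sigma^2(r)/H$. The VF output has the same law under both rewards, so its two expected values sum to $H+1$. ∎

### A.3 Proof of Theorem 5.4

**Step 1: The rewards are valid.** On $S$, the time $T_z=H+1-r_z$ is determined by the prompt and the first $\ell$ tokens. Off $S$, it equals $\max\{T,H+1-M\}$. By (3), it is always at least $\ell$. Membership in $S$ is known after $\ell$ tokens, so $r_z$ is bi-level.

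Each prefix interval has length at most $\alpha\le1/K\le q/4$. Hence, on every prompt and for $i=0,1$,
$$\pi_b(A_i\mid x)\in\Big[\frac1K,\frac3K\Big],\qquad \pi_b(A_0\cup A_1\mid x)\in\Big[\frac4K,\frac5K\Big],\qquad \pi_b(S\mid x)\in\Big[q,\frac{5q}4\Big].\tag{7}$$
Since $5q/4<1/2$, inequality (6) gives $\sigma^2(r_z)\ge qD^2/2$.

**Step 2: The temperature is at least $\beta_0$.** Consider any reward that is at least $M+D$ on a set of conditional probability in $[q,5q/4]$, and at most $M$ elsewhere. Take $(\bar w,\beta,\lambda)$ from Lemma 5.3, and choose a prompt with $\operatorname{Var}(\bar w\mid x)\le\kappa$.

If $\bar w$ vanished off the set on this prompt, Cauchy–Schwarz would give $\mathbb E[\bar w^2\mid x]\ge4/(5q)>1+\kappa$. So $\bar w>0$ somewhere off the set, and (1) gives $\lambda(x)\le M$.

Thus $\beta\bar w$ is at least $M-\lambda+D$ on the set and at most $M-\lambda$ off it. By (6),
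$$\beta^2\kappa\ge\operatorname{Var}(\beta\bar w\mid x)\ge qD^2/2.$$
Hence $\beta\ge\beta_0$. In particular, each $r_z$ has a unique $0$-expert $w_z$.

**Step 3: The value of Algorithm 1.** Call a block *seen* if some labelled trace has its prompt in that block and lies in $A_0\cup A_1$. Such a label reveals the block's bit.

Let $\pi^z$ be $\pi_b$ conditioned on $A_{z(x)}$. By (7), $\pi^z\in\Pi_K$. The true reward is consistent with the labels, so
$$J_{r_z}(\hat\pi^{\rm vb})\ge\min_{r'\in\hat{\mathcal R}}J_{r'}(\hat\pi^{\rm vb})\ge\min_{r'\in\hat{\mathcal R}}J_{r'}(\pi^z)\ge M+D+\Delta\,\rho(\text{seen blocks}).$$
Let $\rho_i$ be the block masses. The expected unseen mass is at most
$$\sum_i\rho_ie^{-4n\rho_i/K}\le\frac{dK}{4en}\le\frac18.$$
Therefore, for every $z$,
$$\mathbb EJ_{r_z}(\hat\pi^{\rm vb})\ge M+D+\tfrac78\Delta.\tag{8}$$

**Step 4: Neighboring experts are hard to distinguish.** We claim that if $z,z'$ differ in one bit, then the VF observations under $z$ and $z'$ are within total variation $1/4$.

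In case (b), the observations are identical. The common expert is an $\eta$-expert for $r_1$, because Lemma A.1 and (7) give
$$V_\kappa(r_1)-J_{r_1}(w_0)\le\frac{10\Delta^2}{K\beta_0}\le\eta.$$

In case (a), we compare with an exactly symmetric problem. Given a base trace, draw $U$ uniformly from its prefix interval. Then $U$ is uniform on $[0,1)$ given $x$. Enlarge the probability space by recording which of $[0,p)$, $[p,2p)$, $[2p,q)$ and $[q,1)$ contains $U$. The conditions (1) persist, so $w_z$ remains optimal for $r_z$ on this finite space.

Define $\tilde r_z$ by (4), using $U$ in place of the left endpoint. It can differ from $r_z$ only when $U$ lies within $\alpha$ to the right of $p$, $2p$ or $q$. Hence
$$\|r_z-\tilde r_z\|\le H\sqrt{3\alpha}.$$

The conditional law of $\tilde r_z$ given $x$ does not depend on $z$. So one pair $(\beta,\lambda)$ serves in (1) for every $z$, with $\beta\ge\beta_0$ by Step 2. The maximizers are $\tilde w_z=(\tilde r_z-\lambda)_+/\beta$. Let $P_z$ and $\tilde P_z$ be the laws with ratios $w_z$ and $\tilde w_z$. By Lemma A.1,
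$$\mathrm{TV}(P_z,\tilde P_z)\le\tfrac12\|w_z-\tilde w_z\|\le\frac{H\sqrt{3\alpha}}{\beta_0}\le\frac1{16m}.$$

The ratios $\tilde w_z$ and $\tilde w_{z'}$ differ only on one block, and only when $U<2p$. There they exchange two values $a\ge a'$ with $a-a'\le\Delta/\beta_0$. We have $a\ge1$, since $a$ is the largest ratio on its prompt. So $(\sqrt a-\sqrt{a'})^2\le\Delta^2/\beta_0^2$, and
$$h^2(\tilde P_z,\tilde P_{z'})\le\frac2d\cdot\frac4K\cdot\frac{\Delta^2}{\beta_0^2}\le\frac1{72m}.$$
By (5) and the triangle inequality,
$$\mathrm{TV}(P_z^m,P_{z'}^m)\le\tfrac1{16}+\tfrac18+\tfrac1{16}=\tfrac14.$$
Discarding the auxiliary coordinate cannot increase total variation, so the claim holds.

**Step 5: The value of any VF algorithm.** We apply Assouad's averaging argument. Every policy $\pi$, whatever its support, satisfies
$$J_{r_z}(\pi)\le M+D+\Delta\,\mathbb E_\rho\big[\pi(A_{z(x)}\mid x)\big].$$
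Fix $x$. Pair each $z$ having $z(x)=0$ with the vector $z'$ obtained by flipping that bit. Since $A_0$ and $A_1$ are disjoint, Step 4 gives
$$\mathbb E_z\hat\pi^{\rm vf}(A_0\mid x)+\mathbb E_{z'}\hat\pi^{\rm vf}(A_1\mid x)\le1+\mathbb E_z\hat\pi^{\rm vf}(A_0\mid x)-\mathbb E_{z'}\hat\pi^{\rm vf}(A_0\mid x)\le\tfrac54.$$
The expected VF value, averaged over $z$, is thus at most $M+D+\frac58\Delta$. By (8), some $z$ has a difference of at least $\Delta/4$. ∎

### A.4 Proof of Theorem 5.2

Apply Theorem 5.4 with
$$d=1,\quad K=m=n,\quad \eta=\frac Hn,\quad \ell=D=\Big\lfloor\frac{\gamma H}8\Big\rfloor,\quad M=H-3D,\quad q=\frac{\gamma^2}{8(1+\kappa)},$$
and
$$\Delta=\Big\lfloor\min\big\{D,\ \beta_0/24,\ \sqrt{\beta_0H/10}\big\}\Big\rfloor.$$
For large $H$, each of $D$, $\beta_0$ and $\Delta$ is at least a constant multiple of $H$, with constants depending only on $\kappa$ and $\gamma$. Take $\alpha=c/n^2$ with $c$ small enough. Then (3) and the conditions of both cases hold, and $\Delta/4$ and $\sigma(r_z)$ are at least $cH$.

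Off $S$ we have $|r_z-r|\le3D$, and on $S$ we have $|r_z-r|\le H$. Hence
$$\|r_z-r\|\le3D+H\sqrt{5q/4}\le\Big(\tfrac38+\sqrt{\tfrac5{32}}\Big)\gamma H\le\gamma H.\qquad∎$$

### A.5 Proof of Theorem 5.5

We drop the subscript $r$ where the reward is fixed. Lemma 5.3 gives $g\le B$ and $\beta\bar w\le B$, so $|\varphi|\le B$. The function $\varphi$ is continuous, concave and nondecreasing. Thus $\psi$ is convex and differentiable.

**Lemma A.2 (The loss controls its slope).** At every trace, for all $v,v'\ge0$,
$$\tfrac12|v-\bar w|\,|\varphi(v)|\le\psi(v)\le gv+\tfrac\beta2(v-\bar w)^2,\tag{9}$$
$$v'\varphi(v)^2\le4B\max\{\psi(v),\psi(v')\}.\tag{10}$$
The upper bound in (9) is an equality if $g+\beta(v-\bar w)\le B$.

*Proof.* If $v<\bar w$, then $g=0$ and both inequalities in (9) are equalities. If $v\ge\bar w$, the lower bound follows from the concavity of $\varphi$ and $\varphi(\bar w)=g\ge0$. The upper bound and its equality case follow by integrating without the cap and using $g\bar w=0$.

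By (9), $|v-\bar w|\varphi(v)^2\le2B\psi(v)$. If $\bar w>0$, then $|\varphi(v)|\le\beta|v-\bar w|$, so
$$\bar w\varphi(v)^2\le\beta\bar w\,|v-\bar w|\,|\varphi(v)|\le2B\psi(v).$$
This also holds when $\bar w=0$. Together these bounds give
$$\max\{v,2\bar w\}\,\varphi(v)^2\le4B\psi(v),$$
which proves (10) when $v'\le\max\{v,2\bar w\}$.

Otherwise, $\varphi(v)\le\varphi(v')$ and $-\varphi(v)\le\beta\bar w\le\varphi(v')$. Hence $v'\varphi(v)^2\le v'\varphi(v')^2\le4B\psi(v')$. ∎

**Lemma A.3 (Aggregation).** For the true reward, $\mathbb E\Psi(\hat w)\le\varepsilon$.

*Proof.* Let $w_e$ be the expert's ratio. By (9) and (2), $\Psi(w_e)\le\eta$. Let $\mathbb E_j$ denote expectation given $\tau_1,\dots,\tau_{j-1}$. For each $r'\in\mathcal R$,
$$\mathbb E_jY_j(r')=\langle\varphi_{r'}(w_j),w_j-w_e\rangle.$$
Since $|Y_j|\le2B$, all weights are positive. First-order optimality of $w_j$ gives $\sum_{r'}\omega_j(r')\,\mathbb E_jY_j(r')\le0$. The total weight is therefore a supermartingale, and Jensen's inequality gives
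$$\mathbb E\ln\omega_{m+1}(r)\le\ln|\mathcal R|.$$

For the true reward, convexity gives $\mathbb E_jY_j\ge\Psi(w_j)-\eta$. By Jensen's inequality and (10),
$$\mathbb E_jY_j^2\le2\langle\varphi(w_j)^2,w_j\rangle+2\langle\varphi(w_j)^2,w_e\rangle\le16B\Psi(w_j)+8B\eta.$$
Using $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, we obtain
$$\ln|\mathcal R|\ge\frac1{32B}\sum_{j=1}^m\mathbb E\big[\tfrac12\Psi(w_j)-\tfrac54\eta\big].$$
Rearranging and using the convexity of $\Psi$ proves the claim. ∎

**Lemma A.4 (Extrapolation).** Let $w\in\mathcal W$ and $t\ge1$, and let $u_t=t(w-\nu)_+\in\mathcal W$ with $\nu=\nu(x)\ge0$. For every $u\in\mathcal W$,
$$\langle r,u-u_t\rangle\le\frac\beta{2t}\|u\|^2+9t\,\Psi(w).\tag{11}$$
For $t=2$, also
$$\langle r,\bar w-u_2\rangle\le34\,\Psi(w).\tag{12}$$

*Proof.* We prove both inequalities conditionally on each prompt, writing $\psi=\psi(w)$. The definition of $u_t$ gives, for all $u\ge0$,
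$$u_t\le tw,\qquad t(w-\nu)(u-u_t)\le u_t(u-u_t).\tag{13}$$

Call a trace *capped* if $g+\beta(w-\bar w)>B$. At a capped trace, $w\ge2\bar w$. This is trivial if $\bar w=0$, and otherwise it follows from $g=0$ and $\beta\bar w\le B$. So (9) gives $\psi\ge Bw/4$, and
$$Bu_t\le4t\psi,\qquad \beta\bar w^2\le2\psi\qquad\text{at capped traces.}\tag{14}$$

Suppose first that, on this prompt, $u_t$ is supported on capped traces. The conditional regret against any policy is then at most
$$H\le\mathbb E[Bu_t\mid x]\le4t\,\mathbb E[\psi\mid x],$$
which suffices for both claims.

Otherwise, some uncapped trace has $w>\nu$. At that trace,
$$\beta\nu\le B+\beta\bar w-g=B+r-\lambda.$$
Hence $\beta\nu\le2B$ and $\lambda+\beta\nu\le2B$. For $s=1,2$, define $f_s=r-\lambda-s\beta\nu$. Throughout this prompt,
$$-2sB\le f_s\le\beta\bar w.$$
Since $f_s-r$ is constant on the prompt, we may replace $r$ by $f_s$ when comparing two policies.

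*Proof of (11).* At a capped trace, (14) gives
$$f_1(u-u_t)\le\beta\bar wu+2Bu_t\le\tfrac\beta{2t}u^2+\tfrac t2\beta\bar w^2+8t\psi\le\tfrac\beta{2t}u^2+9t\psi.$$
At an uncapped trace, write $f_1=\beta(w-\nu)+\beta(\bar w-w)-g$. By (13), Young's inequality and the equality case of (9),
$$\begin{aligned}f_1(u-u_t)&\le\tfrac\beta tu_t(u-u_t)+\tfrac\beta{2t}(u-u_t)^2+\tfrac{t\beta}2(\bar w-w)^2+tgw\\&=\tfrac\beta{2t}(u^2-u_t^2)+t\psi.\end{aligned}$$

*Proof of (12).* At a capped trace, (14) gives
$$f_2(\bar w-u_2)\le\beta\bar w^2+4Bu_2\le34\psi.$$
At an uncapped trace, write $f_2=2\beta(w-\nu)-\beta\bar w+2\beta(\bar w-w)-g$. By (13),
$$\begin{aligned}f_2(\bar w-u_2)&\le-\beta(\bar w-u_2)^2+2\beta(\bar w-w)(\bar w-u_2)+2gw\\&\le\beta(\bar w-w)^2+2gw=2\psi.\end{aligned}$$
Taking expectations proves both claims. ∎

To finish the proof of Theorem 5.5, apply Lemma A.4 to $w=\hat w$ and use Lemma A.3. Inequality (12) gives part (a). For part (b), take $u$ to be optimal in $\Pi_K$. Then (11) bounds the expected regret by
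$$\frac{b(1+K)}{2t}+9t\varepsilon.$$
For the stated $t$, the first term is at most $\frac12\sqrt{18b(1+K)\varepsilon}$. The second is at most that quantity plus $9\varepsilon$. ∎

### A.6 Proof of Theorem 5.6

Write $Q=\sqrt{K(b\eta+b^2d/m)}$.

**Upper bound.** Clearly $G\le H$. Every permitted VB output has value at most $V_K(r)$. For $u\in\Pi_K$,
$$J_r(u)-J_r(\pi_b)=\langle r-\mathbb E[r\mid x],\,u-1\rangle\le\sigma\sqrt K.$$
So the VF algorithm that returns $\pi_b$ shows $G\le\sigma\sqrt K$.

It remains to prove $G\le C_LQ$ when $Q\le H$. If $|\mathcal R|=1$, the VF learner can return an optimal policy. Otherwise, apply Theorem 5.5(b). Since $B\le(1+L)b$,
$$\varepsilon\le\frac{64(1+L)Q^2}{Kb}.$$
This gives $\sqrt{18b(1+K)\varepsilon}\le48\sqrt{1+L}\,Q$. Since $Q\le H\le Lb$, it also gives $\varepsilon\le64L(1+L)Q$.

**Lower bound.** Let $\rho$ be uniform on $d$ prompts, and let $r\equiv1$. Let $\pi_b$ be uniform over a vocabulary large enough to meet the requirements on $\alpha$ in Theorem 5.4 with $\ell=1$. Choose
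$$M=1,\qquad D=\lfloor\sigma/4\rfloor\ge\sigma/8,\qquad q=\frac1{4(1+\kappa)}.$$
The hypotheses imply $\kappa\le L^2$, so $\beta_0\ge b/\big(8\sqrt{8(1+L^2)}\big)$. Set $\Delta=\lfloor\Delta_*\rfloor$, where
$$\Delta_*=\min\Big\{\frac H2,\ \frac{\sigma\sqrt K}4,\ \max\Big\{\frac{\beta_0}{24}\sqrt{\frac{dK}m},\ \sqrt{\frac{K\beta_0\eta}{10}}\Big\}\Big\}.$$
Then $\Delta_*\ge4c_L\Gamma$ for some $c_L>0$ depending only on $L$.

If $\Delta=0$, the claim follows from $G\ge0$, which a constant reward shows. Otherwise (3) holds, because $1+H/4+H/2\le H$ and $K\ge4/q$. By (7),
$$\sigma(r_z)\le\|r_z-1\|\le D+\Delta\sqrt{3/K}\le\sigma,$$
so the rewards are admissible.

If the first term attains the inner maximum in $\Delta_*$, apply Theorem 5.4(a). Otherwise apply Theorem 5.4(b), with all prompts in one block. In either case, $G\ge\Delta/4\ge c_L\Gamma-1$. ∎
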